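\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Imag}{\operatorname{Im}}

\title{\bf Square Hankel DMD of noisy data recovers\\ the spectral projections of the Koopman operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $2N$ consecutive samples of a square integrable scalar observable along one trajectory of an invertible probability-preserving system, corrupted by i.i.d.\ noise with a smooth density and finite variance. Apply dynamic mode decomposition (DMD) to their $N\times N$ Hankel matrix, without truncation. We prove that the sum of the DMD modes whose frequencies lie in a given arc converges to the Koopman spectral projection of the observable on that arc, plus the corresponding projection of the noise. The convergence is almost sure, and the rate in probability is the optimal $N^{-1/2}$. This holds for every system and observable, whatever the spectral type, and for Lebesgue almost every pair of endpoints. If the noise level is $N^{-\gamma}$ with $0<\gamma<1/2$, the limit in probability is the Koopman projection itself. For ergodic systems, an eigenvalue near which the rest of the spectral measure has finite upper density is carried by a single mode, located to within $O(N^{-3/2})$ in probability. With complex noise, finitely many atoms of this kind and a bound on the Fourier sums of the continuous part, all other amplitudes tend to zero uniformly. The proofs rest on an area inequality that bounds the condition numbers of the modes independently of the signal.
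\end{abstract}

\section{Introduction}
The Koopman mode decomposition \cite{mezic} splits an observable of a measure-preserving system into eigenfunctions and a part with continuous spectrum. Dynamic mode decomposition (DMD) \cite{schmid,rowley} is the standard way of approximating it from data. DMD fits a matrix to the snapshots and expands them in its eigenvectors. When the spectrum is continuous, the eigenvectors have no Koopman counterpart, and the matrix is in general far from normal. It is then unclear what the modes mean.

Existing convergence results leave this question open. Hankel DMD converges if the observable lies in a finite-dimensional invariant subspace \cite{arbabi}. In general one has strong convergence of the operators, but only weak subsequential statements about their eigenvectors \cite{km}. Methods with guarantees for continuous spectrum either modify the operator to make it normal \cite{mpedmd,das} or bypass its eigenvectors \cite{ct}. The work of Korda, Putinar and Mezi\'c \cite{kpm}, our starting point, is of the second kind. They recover the spectral measure $\mu_f$ from its moments and compute spectral projections by trigonometric filters. They also identify the infinite-data Hankel DMD eigenvalues with the zeros of the orthogonal polynomials of $\mu_f$.

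The present article shows that, on noisy data, DMD itself computes the spectral projections. We consider the square case, in which $2N$ scalar samples are interpolated exactly by $N$ exponentials, $y_t=\sum_j a_jz_j^t$. The noise may come from the measurement or be added on purpose. In the latter case it is the sample-level version of the regularization $\mu_f\mapsto\mu_f+d\theta$ used in \cite{kpm}. Our main result, Theorem~\ref{thm:main}, states that
\[
\sum_{z_j/|z_j|\in I}a_j=(P_If)(x)+\sigma\xi^I_0+O_P(N^{-1/2}).
\]
Here $P_I$ is the Koopman spectral projection on the arc $I$, $x$ is the state at the middle of the record and $\sigma\xi^I$ is the band-passed noise. The noise must have a smooth density and finite variance. The only condition on $f\in L_2$ is that $\mu_f$ has finite upper density at the two endpoints of $I$, which is true at almost every point. There is no mixing assumption and no iterated limit, and the arc may contain atoms and singular continuous spectrum. Thus the modes usually discarded as spurious collectively carry the continuous spectrum. Under additional assumptions, Theorems~\ref{thm:atom} and~\ref{thm:sep} show that the size of the individual amplitudes separates them from the true eigenvalues.

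The difficulty is that the modes are not orthogonal. Neighboring amplitudes can be huge and cancel each other, and a sharp cut between them destroys the cancellation. We exclude this by moving the data along a suitable plane, on which a single mode determines the whole data vector. The Jacobian of this correspondence is a power of a Lagrange polynomial, so the area formula bounds the condition numbers of the modes.

Square Hankel DMD is the same as Prony's method and as Pad\'e approximation of the $z$-transform. The noise-induced poles were observed by Froissart \cite{froissart} and studied numerically in \cite{bp}; see \cite{dv} for rigorous clustering results. Closest to our setting is Barone \cite{barone}, who studies the same interpolant in complex Gaussian noise using the Jacobian of the Prony map, mainly as the noise vanishes at fixed $N$. That a random perturbation controls eigenvalue condition numbers is known for matrices with independent entries \cite{banks}; here only $2N$ random variables are available. The rate $N^{-3/2}$ for spectral lines is known, up to logarithms, for the rank-truncated ESPRIT algorithm \cite{ding}. We know of no earlier convergence theorem for the spectral projectors of an unmodified DMD matrix in the presence of continuous spectrum.

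\section{Problem statement}
\subsection{The Koopman operator}
Let $T$ be an invertible transformation preserving a probability measure $\nu$. The Koopman operator $Uf=f\circ T$ is unitary on $L_2(\nu)$, so $U=\int_\Tb z\,dE(z)$. We write $P_I=E(I)$ and $\mu_f(I)=\|P_If\|^2$. Normalized Lebesgue measure on the unit circle $\Tb$ is denoted by $du$ or $|\cdot|$, and planar measure by $dA$.

We call $\alpha\in\Tb$ \emph{tame} for $f$ if
\[
\mu_f(\{u:|u-\alpha|\le r\})=O(r)\qquad\text{as }r\to0 .
\]
By Lebesgue's differentiation theorem, almost every point is tame.

\subsection{The data}
The data are
\begin{equation}\label{eq:data}
y_t=f(T^tx)+\sigma\xi_t,\qquad -N\le t<N,
\end{equation}
where $x$ has law $\nu$, $\sigma>0$, and $(\xi_t)_{t\in\Zb}$ is independent of $x$ with $\Eb\xi_t=0$ and $\Eb|\xi_t|^2=1$. The real and imaginary parts of the $\xi_t$ are i.i.d., with a density whose square root belongs to the Sobolev space $H^3(\Rb)$. Gaussian, logistic and finite-variance Student laws are examples.

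In the \emph{real case}, $f$ is real and the $\xi_t$ are real and i.i.d.\ with such a density. We put $\Fb=\Rb$ in the real case and $\Fb=\Cb$ otherwise. The noise is complex unless stated otherwise; Section~\ref{sec:real} treats the real case.

\subsection{Square Hankel DMD}
Let $H_0=(y_{i+k-N})_{i,k=0}^{N-1}$ and $H_1=(y_{i+k+1-N})_{i,k=0}^{N-1}$. We call $y$ \emph{regular} if $H_0$ is invertible and the DMD matrix $H_1H_0^{-1}$ has distinct nonzero eigenvalues $z_1,\dots,z_N$. The other $y$ form a proper algebraic set, so the data are almost surely regular. For regular $y$ there are unique nonzero amplitudes $a_j$ with
\begin{equation}\label{eq:prony}
y_t=\sum_{j=1}^Na_jz_j^t,\qquad -N\le t<N,
\end{equation}
and the pairs $(z_j,a_j)$ are locally smooth functions of $y$. For an arc $I\subset\Tb$ put
\[
(\Pi_Iy)_t=\sum_{z_j/|z_j|\in I}a_jz_j^t .
\]
This is the result of applying to the snapshots the spectral projector of the DMD matrix for the sector over $I$. We address three questions:
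\begin{enumerate}
\item How large the amplitudes can be (Section~\ref{sec:cond}).
\item Whether $\Pi_Iy$ converges to $P_If$ (Section~\ref{sec:proj}).
\item Which modes correspond to eigenvalues of $U$ (Section~\ref{sec:point}).
\end{enumerate}
Throughout, $N\ge8$. We write $X_N=O_P(r_N)$ if $X_N/r_N$ is bounded in probability.

\section{Conditioning of the DMD modes}\label{sec:cond}
In this section and in Section~\ref{sec:filter} we take $y=y^\circ+\sigma\xi$, with an \emph{arbitrary} deterministic $y^\circ\in\Fb^{2N}$. The constants $c,C>0$ depend only on the noise density.

Define a functional on polynomials of degree less than $2N$ by $L_y(X^k)=y_{k-N}$. With $\hat y(u)=\sum_ty_tu^{-t}$ and $b_j=a_jz_j^{-N}$,
\begin{equation}\label{eq:L}
L_y(R)=\sum_jb_jR(z_j)=\int_\Tb R(u)u^{-N}\hat y(u)\,du .
\end{equation}
Let $\ell_j$ be the Lagrange polynomial of degree $N-1$ with $\ell_j(z_i)=\delta_{ij}$. In the real case, for $z_j\notin\Rb$, we also use the polynomial $p_j=(z_j-\bar z_j)\ell_j/(X-\bar z_j)$.

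\subsection{An area inequality}
The smoothness of the noise enters only through the next lemma.

\begin{lemma}\label{lem:slice}
If $V\subset\Fb^{2N}$ is a real subspace of real dimension $d\le4$ and $F\ge0$ is Borel, then
\[
\Eb F(y)\le C\sigma^{-d}\sup_w\int_VF(w+v)\,dv,
\]
where $dv$ is the Euclidean volume on $V$.
\end{lemma}
\begin{proof}
By translation and scaling, assume $y=\xi$. Its density is $\Psi^2$, where $\Psi$ is a tensor power of a real function $\psi\in H^3(\Rb)$. The embedding $H^3(V)\subset L_\infty(V)$ and Plancherel's theorem give
\[
\int_{V^\perp}\|\Psi(w+\cdot)\|_{L_\infty(V)}^2\,dw\le C\,\Eb(1+|\eta_V|^2)^3 .
\]
Here $\eta$ has i.i.d.\ coordinates with density $|\hat\psi|^2$, and $\eta_V$ is its orthogonal projection on $V$. The coordinates are symmetric and have finite sixth moment. Hence $\Eb\langle\eta,e\rangle^6\le C$ for all unit vectors $e$, and the right-hand side is bounded. The claim follows from Fubini's theorem.
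\end{proof}

\begin{lemma}[Area inequality]\label{lem:area}
For every $u\in\Tb$ and every Borel $h\ge0$,
\begin{equation}\label{eq:areaC}
\Eb\sum_j|\ell_j(u)|^8h(z_j,b_j)\le C\frac{N^4}{\sigma^4}\int h(z,b)|b|^2\,dA(z)\,dA(b).
\end{equation}
In the real case we have instead
\begin{align}
\Eb\sum_{z_j\in\Rb}|\ell_j(u)|^4h(z_j,b_j)&\le C\frac{N^2}{\sigma^2}\int_{\Rb^2}h\,|b|\,dz\,db,\label{eq:areaR1}\\
\Eb\sum_{z_j\notin\Rb}|p_j(u)|^8h(z_j,b_j)&\le\frac{CN^4}{\sigma^4(|\Imag u|+1/N)^4}\int h\,|b|^2|z-\bar z|^4\,dA(z)\,dA(b).\label{eq:areaR2}
\end{align}
\end{lemma}
\begin{proof}
In the three cases, respectively, a \emph{block} is one mode, one real mode, or a conjugate pair of modes, and
\[
W=(X-u)^2,\qquad W=(X-u)(X-\bar u),\qquad W=(X-u)^2(X-\bar u)^2 .
\]
Let $k\in\{1,2\}$ be the size of a block and $u_1,\dots,u_{2k}$ the roots of $W$. Put
\[
V=\{v\in\Fb^{2N}:L_v(WR)=0\text{ whenever }\deg R<2N-2k\}.
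\]
The first $2k$ entries of $v$ serve as coordinates on $V$. To a block we attach the vector $\omega=(\sum_{j\in\text{block}}b_jz_j^i)_{0\le i<2k}\in\Fb^{2k}$, which determines it. Fix $w$ and consider the map
\begin{equation}\label{eq:map}
(y,\text{block of }y)\mapsto\omega,
\end{equation}
where $y\in w+V$ is regular and has no $z_j$ at a root of $W$. The data satisfy these two conditions almost surely.

\emph{The map (\ref{eq:map}) is injective.} Suppose that $y$ and $y'$ share a block. Then $L_{y-y'}$ is a combination of evaluations at no more than $2N-2k$ points, none of them a root of $W$. It annihilates $WR$ for all $\deg R<2N-2k$. By Lagrange interpolation it is zero, so $y=y'$.

\emph{Its Jacobian is explicit.} Let $Q$ be the monic polynomial whose roots are the $N-k$ eigenvalues outside the block. Differentiate (\ref{eq:L}) in a direction $v\in V$, and then take $R=Q^2S$ with $\deg S<2k$. The modes outside the block drop out, and
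\[
L_v(Q^2S)=\dot L(Q^2S),\qquad \dot L(R):=\sum_{j\in\text{block}}\big(\dot b_jR(z_j)+b_j\dot z_jR'(z_j)\big).
\]
Now $L_v$ is a functional on $\Fb[X]/(W)$ whose moments are the coordinates of $v$. Likewise $\dot L$ is a functional on $\Fb[X]/(\prod_{\text{block}}(X-z_j)^2)$ whose moments are $\dot\omega$. On either quotient, the determinant of multiplication by $Q^2$ is the product of the values of $Q^2$ at the roots, with multiplicity. Therefore
\[
\det\frac{\partial\omega}{\partial v}=\frac{\prod_{i=1}^{2k}Q(u_i)^2}{\prod_{j\in\text{block}}Q(z_j)^4}.
\]
The real Jacobian is thus $|\ell_j(u)|^8$, $|\ell_j(u)|^4$ or $|p_j(u)|^8$.

By the area formula and injectivity, the integral over $w+V$, in our coordinates, of the sum on the left of each inequality is at most $\int h\,d\omega$. By the confluent Vandermonde determinant, $d\omega$ is a constant multiple of the measure in the corresponding integral on the right.

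It remains to pass to the Euclidean volume on $V$. Given a basis of the complex span of $V$, let $\Delta$ be the square root of its Gram determinant divided by the modulus of its leading $2k\times2k$ minor. This number does not depend on the basis. The conversion factor is $\Delta^2$ if $\Fb=\Cb$ and $\Delta$ if $\Fb=\Rb$.

Put $e(z)=(1,z,\dots,z^{2N-1})$. The divided differences $e[u_1,\dots,u_i]$ form a basis with leading minor $1$ and norms at most $CN^{i-1/2}$. So $\Delta\le CN^2$ for $k=1$ and $\Delta\le CN^8$ for $k=2$. For $k=2$ and $u\ne\pm1$, the basis $e(u),e'(u),e(\bar u),e'(\bar u)$ also gives $\Delta\le CN^4|u-\bar u|^{-4}$. Lemma~\ref{lem:slice} completes the proof.
\end{proof}

\subsection{Local condition numbers}
Fix $\alpha\in\Tb$ and put $D(z)=D_\alpha(z)=1+N|z-\alpha|$. We measure the conditioning of the $j$-th mode, and the size of a sequence $g$ near the frequency $\alpha$, by
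\[
\kappa_j=\sup_{z\in\Cb}\frac{|\ell_j(z)|}{D(z)\max(1,|z|)^N},\qquad
B_\alpha(g)=\sqrt N\int_\Tb\frac{|\hat g(u)|}{D(u)^2}\,du .
\]

\begin{lemma}\label{lem:kappa}
For every Borel $h\ge0$,
\begin{equation}\label{eq:master}
\Eb\sum_j\kappa_j^8\,h(z_j,b_j)\le C\frac{N^4}{\sigma^4}\int h(z,b)|b|^2\,dA(z)\,dA(b).
\end{equation}
\end{lemma}
\begin{proof}
Since $N\int D^{-8}du\le C$, by (\ref{eq:areaC}) it suffices to show that
\begin{equation}\label{eq:nik}
\kappa_j^8\le CN\int_\Tb|\ell_j/D|^8\,du .
\end{equation}
On $|z|\ge1$ the modulus of $N(z-(1-1/N)\alpha)$ is comparable to $D(z)$. The quotient of $z^{-N}\ell_j(z)$ by this linear function is holomorphic there, including at infinity. The Poisson kernel is at most $CN$ for $|z|\ge1+1/N$, so subharmonicity gives the required bound for these $z$. For $|z|\le1+1/N$, apply the maximum principle to the quotient of $\ell_j(z)$ by $N(z-(1+2/N)\alpha)$, whose modulus is comparable to $D(z)$ on that disc.
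\end{proof}

Next we bound the amplitudes by the condition numbers. For later use we allow one spectral line of arbitrary strength. Write
\begin{equation}\label{eq:line}
y_t=a\lambda^t+g_t,\qquad \lambda\in\Tb,\quad a\in\Cb,\quad b=a\lambda^{-N}.
\end{equation}
Put $\theta_j=\min(1,N|z_j-\lambda|)$ if $a\ne0$, and $\theta_j=1$ if $a=0$. If $\deg q\le N$, then (\ref{eq:L}) applied to $\ell_jq$ gives
\begin{equation}\label{eq:test}
\sqrt N\,\big|b_jq(z_j)-b\,\ell_j(\lambda)q(\lambda)\big|\le B_\alpha(g)\,\kappa_j\max_\Tb|qD^3| .
\end{equation}

\begin{lemma}\label{lem:amp}
If $|z_j|\le1+1/N$, then $\sqrt N|b_j|\theta_j\le CB_\alpha(g)D(z_j)^3\kappa_j$.
\end{lemma}
\begin{proof}
For $|z|\le1+1/N$ put
\[
k_z=\sum_{0\le i<\lfloor N/4\rfloor}(\bar zX)^i,\qquad q_z=(k_z/k_z(z))^3,\qquad s=1+N\big|1-|z|\big| .
\]
Then $k_z(z)\ge cN/s$, and $|k_z(u)|\le CN/(1+N|u-z|)$ for $u\in\Tb$. Since $s\le D(z)$ and $s\le1+N|u-z|$, we have $sD(u)\le2D(z)(1+N|u-z|)$. Hence
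\[
q_z(z)=1,\qquad\deg q_z\le3N/4,\qquad\max_\Tb|q_zD^3|\le CD(z)^3 .
\]
If $a=0$, use $q=q_{z_j}$ in (\ref{eq:test}). Otherwise use $q=(1-(X/\lambda)^r)q_{z_j}$, where $1\le r\le N/4$ is chosen so that $|1-(z_j/\lambda)^r|\ge c\theta_j$. If $|z_j-\lambda|\ge1/2$, take $r=1$. If not, then $z_j/\lambda=e^\tau$ with $|\tau|\le1$, and $r=\lfloor\min(N/4,1/|\tau|)\rfloor$ works, because $|e^v-1|\ge|v|/4$ for $|v|\le1$.
\end{proof}

\subsection{A bound on all amplitudes}
Let $A_j=\max_{-N\le t<N}|a_jz_j^t|$. Put $z_j^*=z_j$ if $|z_j|\le1$ and $z_j^*=1/\bar z_j$ otherwise.

\begin{proposition}\label{prop:key}
Fix $\alpha,\lambda\in\Tb$, $a\in\Cb$, $B>0$ and $K\ge2$, and define $g$ by (\ref{eq:line}). Let $J=\{j:\theta_j=1\}$. Outside an event of probability at most $C(B/(\sigma K))^4$, the inequality $B_\alpha(g)\le B$ implies
\[
A_j\le\frac{CBK}{\sqrt N}D(z_j^*)^7\quad(j\in J),\qquad
\sum_{j\in J}\frac{A_j}{D(z_j^*)^9}\le\frac{CBK\log K}{\sqrt N}.
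\]
\end{proposition}
\begin{proof}
The reflection $y_t\mapsto\overline{y_{-1-t}}$ sends $z_j$ to $1/\bar z_j$ and preserves $A_j$, $\lambda$ and $B_\alpha(g)$. It is an isometry, so Lemma~\ref{lem:slice} and its consequences hold for the reflected data. It takes a mode with $\theta_j=1$ to one with $\theta_j\ge1/2$. It therefore suffices to treat the set $J'=\{j:|z_j|\le1,\ \theta_j\ge1/2\}$, on which $A_j=|b_j|$. Assume $B_\alpha(g)\le B$.

Let $M=2^iK$ with $i\ge0$. If $j\in J'$ and $MD(z_j)^4<\kappa_j\le2MD(z_j)^4$, then Lemma~\ref{lem:amp} places $(z_j,b_j)$ in the set
\[
\{(z,b'):|z|\le1,\ \sqrt N|b'|\le CBMD(z)^7\}.
\]
Apply (\ref{eq:master}) with $h$ equal to $(MD(z)^4)^{-8}$ on this set and zero elsewhere. The probability that such a mode exists is at most
\[
C\frac{B^4}{\sigma^4M^4}\,N^2\int D(z)^{-4}\,dA(z)\le C\frac{B^4}{\sigma^4M^4}.
\]
Summing over $i$, outside an event of the stated probability we have $\kappa_j\le KD(z_j)^4$ for all $j\in J'$. Lemma~\ref{lem:amp} then gives the first bound.

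For the second we count eigenvalues. Let $i\in J'$ minimize $D(z_i)$ and let $s\ge D(z_i)$. Every other $z_j$ with $D(z_j)\le s$ is a zero of $\ell_i$ within distance $2s/N$ of $z_i$. We have $\ell_i(z_i)=1$, and $|\ell_i(z)|\le5Ks^5e^{4s}$ for $|z-z_i|=4s/N$. By Jensen's formula,
\[
\#\{j\in J':D(z_j)\le s\}\le Cs\log K .
\]
Summing over dyadic $s$ yields $\sum_{j\in J'}D(z_j)^{-2}\le C\log K$, and the second bound follows from the first.
\end{proof}

\section{Recovery of the spectral projections}\label{sec:proj}
\subsection{Comparison with a band-pass filter}\label{sec:filter}
Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For an arc $I$ put $c_k=\int_Iu^{-k}du$ and
\[
\Gamma(z)=\sum_k\chi(4k/N)z^k,\qquad\phi_I(z)=\int_I\Gamma(z/u)\,du=\sum_k\chi(4k/N)c_kz^k .
\]
For $|t|\le N/2$, the interpolation property (\ref{eq:prony}) gives
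\begin{equation}\label{eq:filter}
(F_Iy)_t:=\sum_k\chi(4k/N)c_k\,y_{t+k}=\sum_ja_jz_j^t\phi_I(z_j).
\end{equation}
The linear filter $F_I$ is of the type used in \cite[Section~5.2]{kpm}. The next theorem says that the nonlinear map $\Pi_I$ nearly coincides with it.

\begin{theorem}[Equiconvergence]\label{thm:equi}
Let $y=y^\circ+\sigma\xi$ with any $y^\circ\in\Cb^{2N}$. Let $I$ be an arc, $B>0$ and $K\ge2$. Outside an event of probability at most $C(B/(\sigma K))^4$, if $B_\alpha(y)\le B$ at both endpoints $\alpha$ of $I$, then
\[
\max_{|t|\le N/2}\big|(\Pi_Iy)_t-(F_Iy)_t\big|\le\frac{CBK\log K}{\sqrt N}.
\]
\end{theorem}
\begin{proof}
Let $z=e^{s/N}\zeta$ with $s\in\Rb$ and $\zeta\in\Tb$. As a trigonometric polynomial in $\zeta$, $\Gamma(z)$ has as coefficients the values of $\chi(4\tau)e^{s\tau}$ at $\tau=k/N$. Repeated summation by parts gives, for every integer $p\ge0$,
\begin{equation}\label{eq:Gamma}
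|\Gamma(z)|\le C_pN(1+|s|)^pe^{|s|/4}(1+N|\zeta-1|)^{-p}.
\end{equation}
Write $z_j=e^{s_j/N}\zeta_j$. For $|t|\le N/2$ and $u\in\Tb$,
\begin{equation}\label{eq:mid}
|a_jz_j^t|\le A_je^{-3|s_j|/8},\qquad D_u(z_j^*)\le(1+|s_j|)(1+N|\zeta_j-u|).
\end{equation}
Consequently
\begin{equation}\label{eq:decay}
|a_jz_j^t\,\Gamma(z_j/u)|\le\frac{C_pNA_j}{(1+|s_j|)^p(1+N|\zeta_j-u|)^p}\le\frac{C_pNA_j}{D_u(z_j^*)^p}.
\end{equation}
We have $\int_\Tb\Gamma(z/u)\,du=1$. So $\phi_I(z_j)-1_I(\zeta_j)$ is, up to sign, the integral of $\Gamma(z_j/u)$ over whichever of $I$ and $\Tb\setminus I$ does not contain $\zeta_j$. Integrating the middle expression in (\ref{eq:decay}), with $p+1$ in place of $p$, and using (\ref{eq:filter}), we obtain
\begin{equation}\label{eq:error}
\big|(\Pi_Iy)_t-(F_Iy)_t\big|\le C_p\sum_{\alpha\in\partial I}\sum_j\frac{A_j}{D_\alpha(z_j^*)^p}.
\end{equation}
Take $p=9$ and apply Proposition~\ref{prop:key} with $a=0$ at each endpoint.
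\end{proof}

\subsection{Convergence of $\Pi_Iy$ to $P_If$}
We return to the data (\ref{eq:data}). Put $\xi_t^I=\sum_{k\in\Zb}c_k\xi_{t+k}$. This series converges in $L_2$ and almost surely, and $\Eb|\xi_t^I|^2=|I|$.

\begin{theorem}[Spectral projections]\label{thm:main}
Let $f\in L_2(\nu)$, let $I$ be an arc whose endpoints are tame for $f$, and let $t\in\Zb$. As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $\sigma>0$ is fixed, then
\[
(\Pi_Iy)_t=(P_If)(T^tx)+\sigma\xi_t^I+O_P(N^{-1/2}),
\]
and the remainder tends to zero almost surely.
\item[(b)] If $\sigma=N^{-\gamma}$, then $(\Pi_Iy)_t\to(P_If)(T^tx)$ in probability for $0<\gamma<1/2$, and almost surely for $0<\gamma<1/4$.
\item[(c)] If $T$ is ergodic, then $N^{-1}\sum_{|k|\le N/2}|(\Pi_Iy)_k|^2$ converges in probability. The limit is $\mu_f(I)+\sigma^2|I|$ if $\sigma$ is fixed, and $\mu_f(I)$ if $\sigma=N^{-\gamma}$ with $0<\gamma<1/2$.
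\end{enumerate}
\end{theorem}
\begin{proof}
Constants may now depend on $f$ and $I$. Let $Z$ be either of the stationary sequences $(f(T^kx))_k$ and $(\xi_k)_k$. Its spectral measure $\mu$ is $\mu_f$ or $du$, respectively. Tameness of an endpoint $\alpha$ gives
\begin{equation}\label{eq:tame}
\int(1+m|v-\alpha|)^{-2}\,d\mu(v)\le C/m,\qquad m\ge1 .
\end{equation}

\emph{Step 1: the size of the data at the endpoints.} Let $S_m(u)$ be a sum of $m\le2N$ consecutive terms $Z_ku^{-k}$. Then $\Eb|S_m(u)|^2\le Cm^2\int(1+m|u-v|)^{-2}d\mu(v)$. Also,
\[
\int_\Tb(1+m|u-v|)^{-2}D_\alpha(u)^{-2}\,du\le CN^{-1}(1+m|v-\alpha|)^{-2}.
\]
Together with (\ref{eq:tame}), this gives
\begin{equation}\label{eq:blocks}
\Eb\int_\Tb|S_m|^2D_\alpha^{-2}\,du\le Cm/N .
\end{equation}
By Cauchy--Schwarz, $B_\alpha(Z)^2\le C\int|\hat Z|^2D_\alpha^{-2}du$. Hence $B_\alpha(y)=O_P(1)$.

For an almost sure bound we use the Rademacher--Menshov argument. If $2^{r-1}<N\le2^r$, the window $[-N,N)$ is a disjoint union of dyadic subintervals of $[-2^r,2^r)$, at most two of each length. Bound the squared maximum of $|S_m|$ over the intervals of length $m$ by the sum of the $2^{r+1}/m$ squares. By (\ref{eq:blocks}), each length contributes $O(1)$ to the $L_2$ norm of $\max_{2^{r-1}<N\le2^r}B_\alpha(Z)$, so this norm is $O(r)$. By Borel--Cantelli, for every $\varepsilon>0$, almost surely $B_\alpha(y)\le N^\varepsilon$ for all large $N$.

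\emph{Step 2: comparison with the filter.} Apply Theorem~\ref{thm:equi} conditionally on $x$, with $B$ a large constant and $K$ a large multiple of $B/\sigma$. This gives
\begin{equation}\label{eq:step2}
\max_{|k|\le N/2}\big|(\Pi_Iy)_k-(F_Iy)_k\big|=O_P\Big(\frac{\log(2+1/\sigma)}{\sigma\sqrt N}\Big).
\end{equation}
Now let $\gamma<1/4$, with $\gamma=0$ for fixed $\sigma$. Choose $\varepsilon>0$ with $\gamma+3\varepsilon<1/4$, and take $B=N^\varepsilon$ and $K=N^{1/2-2\varepsilon}$. The exceptional probabilities are $O(N^{4(\gamma+3\varepsilon)-2})$, which is summable. So the left side of (\ref{eq:step2}) is almost surely $O(N^{-\varepsilon}\log N)$.

\emph{Step 3: convergence of the filter.} On $\Tb$, (\ref{eq:Gamma}) gives $|\phi_I-1_I|\le C\sum_{\alpha\in\partial I}D_\alpha^{-1}$. Let $Z^I_k$ denote $(P_If)(T^kx)$ or $\xi^I_k$, respectively. The spectral theorem and (\ref{eq:tame}) give
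\begin{equation}\label{eq:step3}
\Eb|(F_IZ)_k-Z_k^I|^2=\int|\phi_I-1_I|^2\,d\mu\le C/N,\qquad|k|\le N/2 .
\end{equation}
For each $u\in\Tb$, the rotated ergodic Hilbert transform $\sum_{0<|k|\le n}u^kZ_{t+k}/k$ of a square integrable stationary sequence converges almost surely \cite{lt}; this is the fact used in \cite[Theorem~7]{kpm}. For $k\neq0$ we have $c_k=(\alpha^{-k}-\alpha'^{-k})/(2\pi ik)$, where $I$ runs from $\alpha$ to $\alpha'$. So the sums $\sum_{|k|\le n}c_kZ_{t+k}$ converge almost surely. Since $(F_IZ)_t$ is a convex combination of such sums with $n\ge\lfloor N/8\rfloor$, it converges too, and by (\ref{eq:step3}) its limit is $Z_t^I$. Steps 2 and 3 prove (a) and (b).

For (c), the estimates (\ref{eq:step2}) and (\ref{eq:step3}) allow us to replace $(\Pi_Iy)_k$ by $(P_If)(T^kx)+\sigma\xi_k^I$ in the quadratic mean. The product of $T$ and the Bernoulli shift of the noise is ergodic, so the ergodic theorem gives the stated limits.
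\end{proof}

Since tame points are dense, part (c) determines the whole measure $\mu_f$, including its singular continuous part.

\begin{remark}[Optimality]
No estimator has a better rate than that in (a) for all systems. Let the $f(T^kx)$ be independent standard complex Gaussians and $0<|I|<1$. The part $\sum_{k\notin[-N,N)}c_kf(T^kx)$ of $(P_If)(x)$ is independent of the data, and it is Gaussian with variance of order $1/N$.
\end{remark}

\begin{remark}[Role of the noise]
If the user adds the noise, averaging the results for $\xi$ and $-\xi$ cancels $\sigma\xi^I$ and recovers $P_If$ at the rate $N^{-1/2}$. Without noise, no bound like that of Theorem~\ref{thm:equi} is possible. Indeed, take $y_t=z_1^t-z_2^t$ plus $N-2$ negligible modes, with $z_1$ and $z_2$ approaching an endpoint of $I$ from opposite sides. Then $y\to0$, while $|(\Pi_Iy)_0|\to1$.
\end{remark}

\section{Recovery of the point spectrum}\label{sec:point}
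In this section $T$ is ergodic and $\sigma>0$ is fixed. For an atom $\lambda$ of $\mu_f$ put $f_\lambda=P_{\{\lambda\}}f$, so that $|f_\lambda|^2=\mu_f(\{\lambda\})$ almost everywhere. Let $j(\lambda)$ be the index of the DMD eigenvalue nearest to $\lambda$.

\begin{theorem}[Eigenvalues]\label{thm:atom}
If the atom $\lambda$ is tame for $f-f_\lambda$, then
\[
z_{j(\lambda)}=\lambda+O_P(N^{-3/2}),\qquad a_{j(\lambda)}=f_\lambda(x)+O_P(N^{-1/2}).
\]
The largest $|a_j|$ among the other modes with $|z_j-\lambda|<1/N$ is $O_P(N^{-1/2})$.
\end{theorem}
\begin{proof}
Use (\ref{eq:line}) with $a=f_\lambda(x)$, and take $\alpha=\lambda$. By Step 1 above, $B_\lambda(g)=O_P(1)$. Condition on $x$ and work on the event $B_\lambda(g)\le B$. Put
\[
w_j=N(z_j-\lambda),\qquad\beta_j=\sqrt Nb_j,\qquad\beta=\sqrt Nb,
\]
and call a mode \emph{near} if $|w_j|<1$.

For a near mode, apply Lemma~\ref{lem:amp}, and then (\ref{eq:test}) with $q=q_\lambda$. Since $|q_\lambda(z_j)-1|\le C|w_j|$ by Bernstein's inequality, we get
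\begin{equation}\label{eq:near1}
|\beta_jw_j|\le CB\kappa_j,\qquad|\beta_j-\beta\ell_j(\lambda)|\le CB\kappa_j .
\end{equation}
By Cauchy's estimate there is $C_0\ge1$ such that
\begin{equation}\label{eq:near2}
|\ell_j(z)-1|\le C_0\kappa_jN|z-z_j|\qquad\text{for }|z-\lambda|\le1/N .
\end{equation}
If $C_0\kappa_j|w_j|\le1/2$, then $|\ell_j(\lambda)|\ge1/2$, so $|\beta|\le2|\beta_j|+CB\kappa_j$. In that case (\ref{eq:near1}) and (\ref{eq:near2}) yield
\begin{equation}\label{eq:near3}
|\beta w_j|\le CB\kappa_j,\qquad|\beta_j-\beta|\le CB\kappa_j(1+\kappa_j).
\end{equation}

Let $M\ge2$ and suppose that a near mode has $M<\kappa_j\le2M$. Then $(w_j,\beta_j)$ lies in the set of $(w,\beta')$ with $|\beta'w|\le CBM$ and with either $|w|\ge1/(4C_0M)$ or $|\beta'-\beta|\le CBM^2$. The measure of this set for $|\beta'|^2dA(\beta')dA(w)$ is at most $CB^4M^6$. To see this, integrate first in $\beta'$ in the former case and first in $w$ in the latter. By (\ref{eq:master}), such a mode exists with probability at most $C(B/\sigma)^4M^{-2}$. Sum over $M=2^iK$ with $K\ge2$. Outside an event of probability $C(B/\sigma)^4K^{-2}$, all near modes have $\kappa_j\le K$ and the conclusion of Proposition~\ref{prop:key} holds.

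By (\ref{eq:near2}), the near $w_j$ are then at least $1/(C_0K)$ apart, so there are at most $CK^2$ of them. At most one is \emph{central}, meaning that $|w_j|<1/(2C_0K)$. By (\ref{eq:near1}), the others have $A_j\le CBK^2/\sqrt N$.

To see that a central mode exists, use the identity
\begin{equation}\label{eq:exist}
\sum_ja_j\Gamma(z_j/\lambda)=a\Gamma(1)+\int_\Tb\Gamma(u/\lambda)\hat g(u)\,du .
\end{equation}
Here $\Gamma(1)\ge cN$, and the integral is $O(B\sqrt N)$ by (\ref{eq:Gamma}). If no mode were central, then (\ref{eq:decay}) with $p=9$ and the bounds above would make the left side $O(BK^4\sqrt N)$. This is impossible for large $N$, because $|a|$ is a positive constant.

The central mode is $j(\lambda)$, and (\ref{eq:near3}) applies to it. Since $|z_j^N-\lambda^N|\le C|w_j|$ for near modes, we obtain
\[
|z_{j(\lambda)}-\lambda|\le\frac{CBK}{|a|N^{3/2}},\qquad|a_{j(\lambda)}-a|\le\frac{CBK^2}{\sqrt N}.
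\]
It remains to take $B$ large, and then $K$ large.
\end{proof}

Both rates are the Cram\'er--Rao rates for one sinusoid in Gaussian noise; see \cite{ding} for lower bounds. The next theorem excludes false detections.

\begin{theorem}[Separation by amplitude]\label{thm:sep}
Suppose that the set $\Lambda$ of atoms of $\mu_f$ is finite, and that each atom is tame for $f_c=f-\sum_{\lambda\in\Lambda}f_\lambda$. Suppose also that, for some sequence $G_N\ge1$,
\begin{equation}\label{eq:WW}
\sup_{u\in\Tb}\Big|\sum_{t=-N}^{N-1}\big(f_c(T^tx)+\sigma\xi_t\big)u^{-t}\Big|=O_P(G_N\sqrt N).
\end{equation}
Then
\[
\max_{j\notin j(\Lambda)}|a_j|=O_P(G_N^2N^{-1/4}).
\]
In particular, suppose that $G_N=o(N^{1/8})$, and let $\tau_N\to0$ with $\tau_NN^{1/4}/G_N^2\to\infty$. With probability tending to one, the modes with $|a_j|>\tau_N$ are exactly the $j(\lambda)$, $\lambda\in\Lambda$.
\end{theorem}
\begin{proof}
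For each $N$-th root of unity $\alpha$, use (\ref{eq:line}) with $\lambda$ the atom nearest to $\alpha$ and $a=f_\lambda(x)$. If $\Lambda$ is empty, take $a=0$. The other atoms stay a fixed distance from $\alpha$ and contribute $O(N^{-1/2})$ to $B_\alpha(g)$. So $\max_\alpha B_\alpha(g)=O_P(G_N)$ by (\ref{eq:WW}).

Apply Proposition~\ref{prop:key} at all these $\alpha$, with $B=RG_N$ and $K=RBN^{1/4}$ for a large constant $R$. The exceptional events have total probability at most $C(\sigma R)^{-4}$. Given a mode at distance at least $1/N$ from $\Lambda$, choose $\alpha$ nearest to $\zeta_j$. By (\ref{eq:mid}),
\[
|a_j|\le CBKN^{-1/2}(1+|s_j|)^7e^{-3|s_j|/8}\le CR^3G_N^2N^{-1/4}.
\]
The remaining modes are covered by Theorem~\ref{thm:atom}.
\end{proof}

\section{Real-valued data}\label{sec:real}
\begin{theorem}\label{thm:real}
In the real case, Theorem~\ref{thm:main} holds if neither endpoint of $I$ is $\pm1$, and Theorem~\ref{thm:atom} holds if $\lambda\ne\pm1$.
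\end{theorem}
\begin{proof}
Choose $\delta>0$ such that $|\Imag\alpha|\ge2\delta$ at the points $\alpha$ in question. Constants may depend on $\delta$.

\emph{Modes away from the real axis.} If $|\Imag z_j|\ge\delta$ and $|z_j|\le2$, then $|\ell_j|\le C|p_j|$ on $\Tb$. Moreover $(|\Imag u|+1/N)^{-1}\le D_\alpha(u)/(2\delta)$ and $N\int D_\alpha^{-4}du\le C$. Hence (\ref{eq:areaR2}) and (\ref{eq:nik}) give (\ref{eq:master}) for all $h$ supported in $\{|\Imag z|\ge\delta,\ |z|\le2\}$. The proof of Proposition~\ref{prop:key} then applies unchanged with $J$ restricted to the modes with $|\Imag z_j^*|\ge\delta$. So does the analysis of the near modes in Theorem~\ref{thm:atom}, for large $N$.

\emph{The remaining modes.} These have $D_\alpha(z_j^*)\ge\delta N$, so any polynomial bound on their amplitudes will do. For large $N$ we have $\sigma\ge1/N$. By the ergodic theorem, almost surely $\|y\|_2\le N$ for all large $N$. On this event $|L_y(R)|\le N\|R\|_\infty$, where the norm is taken on $\Tb$.

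Let $|z_j|\le1$. If $z_j$ is real, then $|b_j|\le N\|\ell_j\|_\infty$. If not, then $\|p_j\|_\infty\ge1$ and $b_j(z_j-\bar z_j)=L_y((X-\bar z_j)p_j)$, so
\[
\|p_j\|_\infty^8\ge\Big(\frac{|b_j||z_j-\bar z_j|}{2N}\Big)^{9/2}.
\]
We use Nikolskii's inequality $\|p\|_\infty^r\le CN\int|p|^rdu$ for $\deg p\le N$ and $r=4,8$. Apply (\ref{eq:areaR1}) with $h=(N/|b|)^4$ and (\ref{eq:areaR2}) with $h=(2N/(|b||z-\bar z|))^{9/2}$, both restricted to $|z|\le1$ and $|b|>M$. This gives
\[
\mathbb P\Big(\|y\|_2\le N,\ \max_{|z_j|\le1}|b_j|>M\Big)\le C\big(N^9M^{-2}+N^{35/2}M^{-1/2}\big).
\]
For $M=N^{40}$ the bound is summable. Applying it also to the reflected data, we find that almost surely $\max_jA_j\le N^{40}$ for all large $N$.

For the remaining modes, take $p=44$ in the termwise estimates (\ref{eq:decay}) and (\ref{eq:error}). Their total contribution to (\ref{eq:error}) or to (\ref{eq:exist}) is then $O(N^{-2})$. The rest of both proofs is unchanged.
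\end{proof}

\section{Examples}
\subsection{Cat map}
Let $T$ be the cat map and $f=e^{2\pi i(2x_1+x_2)}$, whose spectral projection is computed in \cite[Section~7.1]{kpm}. Here $\mu_f$ is Lebesgue measure, with orthogonal polynomials $z^N$. By \cite[Theorem~8]{kpm}, the noise-free infinite-data Hankel DMD matrix is nilpotent, so no grouping of its eigenvalues yields $P_If$ for $0<|I|<1$. (This also shows that the equidistribution statement \cite[Corollary~3]{kpm} needs a further hypothesis.) In contrast, Theorem~\ref{thm:main} applies to every arc.

For a mixed spectrum, take the product of the cat map and an irrational rotation, any trigonometric polynomial $f$, and complex Gaussian noise. Then $\mu_f$ consists of finitely many atoms and a bounded density. The orbit of a nontrivial character under the cat map is a finite union of lacunary sequences. By Rudin's inequality for Sidon sets \cite[Section~5.7]{rudin}, the sums in (\ref{eq:WW}) therefore have $L_p$ norm $O(\sqrt{pN})$, uniformly in $u$. Taking $p\approx\log N$ and a grid of $O(N)$ values of $u$ gives (\ref{eq:WW}) with $G_N=\sqrt{\log N}$. So each atom is carried by one mode, and all other amplitudes are $O_P(N^{-1/4}\log N)$.

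\subsection{Gaussian systems}
Let $(f(T^tx))_t$ be a circular complex Gaussian process with $\mu_f\ge\sigma^2du$ for some $\sigma>0$. It has the law of another stationary Gaussian process plus independent white noise of variance $\sigma^2$. Theorem~\ref{thm:main}(a) therefore applies with no noise added. For every arc with tame endpoints, DMD of the exact samples recovers $(P_If)(x)$ at the rate $N^{-1/2}$.

\section{Conclusion}
Square Hankel DMD of one noisy trajectory computes the spectral projections of an arbitrary $L_2$ observable of an invertible probability-preserving system, for almost every arc and at the optimal rate. Under the additional hypotheses of Theorem~\ref{thm:sep}, the point spectrum appears as individual modes of fixed size, and the continuous spectrum as the sum of many modes of vanishing size.

The method has two limitations. It uses exact interpolation of a scalar record, so it does not cover rectangular or block Hankel matrices. It also needs randomness in the data. We do not know whether deterministic chaos, such as that of the cat map, can replace the noise.

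\end{document}
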